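\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eg}{\mathcal{E}^{\mathrm{grad}}}
\newcommand{\Ev}{\mathcal{E}^{\mathrm{val}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Minimax Error of a Fidelity Schedule:\\ Order and Switching in Optimization with a Tunable Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization method with a tunable oracle follows a fidelity schedule: a list $\delta_1,\dots,\delta_N$ of error levels, one per round. Schedules are usually designed by optimizing the error bound of a particular method. We ask instead how small an error \emph{any} method can guarantee with a given schedule. For smooth convex functions in high dimension we answer this for every schedule, up to absolute constants for inexact gradients and up to the square root of a logarithm for inexact values queried in parallel. The answer is an explicit energy of the schedule, and it depends on the order of the levels. For instance, $S$ exact rounds spread evenly among inexact ones divide the noise floor by $\sqrt S$, while the same rounds placed together do not lower it. As a consequence we find the wall-clock value of changing the fidelity. If a round costs $\delta^{-\gamma}$, monotone schedules gain only a constant factor over a uniform one, and $S$ changes gain a factor of order $S^{\gamma/2}$ until an explicit floor is reached.
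\end{abstract}

\section{Introduction}

When an objective is computed by a simulator or an inner solver, the user decides how accurate each evaluation is and pays accordingly. A run of an optimization method therefore comes with a \emph{fidelity schedule} $\delta=(\delta_1,\dots,\delta_N)$, the error levels of its $N$ rounds. \citet{source} charge the wall-clock time $\sum_k\delta_k^{-\gamma}$ for it. They observe that many guarantees are \emph{fidelity-separable}, that is, of the form $\mathcal E_0+\sum_k\alpha_k\delta_k^p$, and they minimize the time subject to such a bound. The resulting schedules are constant or geometric. The overhead of changing the level is listed among the things their model leaves out.

The same approach of fixing a method and optimizing its bound is taken by \citet{vandessel}, \citet{liu} and, for coarse-to-fine sequences of models, \citet{ardestani}. \citet{gupta} compare switching among stochastic oracles with the best fixed one. Constant levels are well studied; see \citet{daspremont} for gradients and \citet{risteski,pasechnyuk,loginov} for values. The closest work is that of \citet{paing}. Like \citet{hu}, they draw the level at random by multilevel Monte Carlo, and they gain a polynomial factor over a constant level. Their methods place no limit on how often the level changes. Their lower bound says that one query must be accurate, so it sees only the smallest entry of the schedule.

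\emph{We take the schedule itself as the object of study and ask for its minimax error over all methods.} We know of no earlier answer for general schedules, and of no earlier lower bound that depends on the order of the levels.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{A formula for every schedule.} The minimax error is determined by an energy $\Lambda_n(\delta)$, the value of a convex program in $N$ variables (Thm.~\ref{thm:main}).
\item \textbf{The role of separable bounds and of order.} The formula is the lower envelope of fidelity-separable bounds indexed by binary trees (Prop.~\ref{prop:tree}). Sorted orders are essentially the worst, and a bisection order is essentially the best (Cor.~\ref{cor:order}).
\item \textbf{A method and a matching lower bound.} An accelerated method with three gradient queries per round attains the formula (Prop.~\ref{prop:upper}). No randomized method does better, even with polynomially many queries per round (Prop.~\ref{prop:lower}).
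\item \textbf{The price of switching.} We find the optimal wall-clock time for every $\gamma>0$ and every number of level changes (Thm.~\ref{thm:switch}).
\end{itemize}

\textbf{Paper organization.} Sec.~\ref{sec:main} defines the model and states the formula. Secs.~\ref{sec:upper} and~\ref{sec:lower} give the method and the lower bound. Sec.~\ref{sec:switch} turns the formula into wall-clock designs, and Sec.~\ref{sec:discussion} lists what remains open. The proofs are in the appendix.

\textbf{Notations.} We set $[N]=\{1,\dots,N\}$ and $\theta(I)=\sum_{k\in I}\theta_k$. Norms without a subscript are Euclidean. A \emph{run} of $X\subseteq[N]$ is a maximal set of consecutive integers in $X$. The signs $\lesssim$ and $\asymp$ hide absolute constants; in statements about wall-clock time the constants may depend on $\gamma$.

\section{Minimax error of a schedule}\label{sec:main}

Let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient and with a minimizer of norm at most $R$. A method knows $L$, $R$ and the schedule $\delta\in[0,\infty)^N$. In round $k$ it uses the earlier answers and its own randomness to choose at most $B$ points of $\R^d$, which are evaluated in parallel. After round $N$ it returns a point $\hat x$.

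\begin{definition}[Oracles and minimax error]\label{def:oracle}
In round $k$ the \emph{gradient oracle} returns $\nabla f(x)+\xi_k(x)$ with $\|\xi_k(x)\|\le\delta_k$. The \emph{value oracle} returns $f(x)+\xi_k(x)$ with $|\xi_k(x)|\le\delta_k$. The maps $\xi_k$ are deterministic, unknown and fixed before the run. The respective minimax errors $\Eg(\delta)$ and $\Ev(\delta)$ are
\[
\inf_{\text{methods}}\ \sup_{f,\,\xi_1,\dots,\xi_N}\ \E[f(\hat x)-f^*].
\]
\end{definition}

These are the two adversarial oracles in Sec.~4.1 and Thm.~1 of \citet{source}, with one error map per round.

\begin{definition}[Energy of a schedule]\label{def:energy}
For a probability vector $\theta$ on $[N]$ and $X\subseteq[N]$, let
\[
\psi_\theta(X)=\sum_{I\text{ run of }X}\theta(I)^{3/2},
\qquad
J_\theta(\delta)=\int_0^\infty\psi_\theta(\{k:\delta_k>s\})\,ds .
\]
For $1\le n\le N$, let $\Lambda_n(\delta)=\min\{J_\theta(\delta):\max_k\theta_k\le1/n\}$. Set $\Lambda_0=0$, and $\Lambda_n=\infty$ for $n>N$.
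\end{definition}

Since $\psi_\theta$ is monotone and at most $1$, the energy is nondecreasing in each $\delta_k$ and positively homogeneous. Adding $a\ge0$ to every level raises it by at most $a$.

\begin{theorem}[Minimax error of every schedule]\label{thm:main}
Let $\ell=\ln(8NB)$ and $d\ge C_0(N+1)^3\ell$, where $C_0=4\cdot10^7$. If $B\ge3$, then
\begin{equation}\label{eq:main}
\Eg(\delta)\asymp\min_{0\le n\le N}\Bigl\{\frac{LR^2}{(n+1)^2}+R\,\Lambda_n(\delta)\Bigr\}.
\end{equation}
If $B\ge6dN^2$, then
\[
\min_{0\le n\le N}\Bigl\{\frac{LR^2}{(n+1)^2}+n\sqrt{d/\ell}\,\Lambda_n(\delta)\Bigr\}
\lesssim\Ev(\delta)\lesssim
\min_{0\le n\le N}\Bigl\{\frac{LR^2}{(n+1)^2}+n\sqrt d\,\Lambda_n(\delta)\Bigr\}.
\]
The upper bounds hold for every $d\ge2$.
\end{theorem}

\textbf{Reading the formula.} The weight $\theta_k$ is the share of the progress made in round $k$. Accuracy $LR^2/n^2$ requires spreading it over at least $n$ rounds. An error of size $s$ goes unnoticed throughout a run of $\{k:\delta_k>s\}$, and that run is charged its weight to the power $3/2$. An accurate round thus helps by cutting a run in two. The formula is unchanged when time is reversed, so a schedule and its reverse are equally good up to a constant.

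\textbf{Example.} Take $N$ gradient rounds at level $\bar\delta$ and make $S$ of them exact, with $1\le S\le N/2$. For $n\ge2S$ at least half of the weight lies on inexact rounds. Hence \eqref{eq:main} gives
\[
\Eg\asymp\min\Bigl\{\frac{LR^2}{S^2},\ \frac{LR^2}{N^2}+R\bar\delta\Bigr\}
\qquad\text{or}\qquad
\Eg\asymp\min\Bigl\{\frac{LR^2}{S^2},\ \frac{LR^2}{N^2}+\frac{R\bar\delta}{\sqrt S}\Bigr\},
\]
according to whether the exact rounds are consecutive or evenly spaced. The two schedules use the same levels.

\subsection{Optimal order of the levels}\label{sec:order}

A \emph{search tree} on an interval of rounds consists of a root $k$ and search trees on the rounds before and after $k$. Let $D_k$ be the interval formed by $k$ and its descendants, and let $D_k^-$ and $D_k^+$ be its parts before and after $k$.

\begin{proposition}[Envelope of separable bounds]\label{prop:tree}
For every $\theta$ and $\delta$,
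\[
J_\theta(\delta)=\min_{\text{search trees on }[N]}\ \sum_{k=1}^N\alpha_k\delta_k,
\qquad
\alpha_k=\theta(D_k)^{3/2}-\theta(D_k^-)^{3/2}-\theta(D_k^+)^{3/2}.
\]
\end{proposition}

Thus \eqref{eq:main} is a minimum of fidelity-separable bounds with $p=1$. \citet{source} note that spike-like coefficients would make nonuniform schedules polynomially better. Balanced trees produce such coefficients. Split $[n]$ recursively at a middle element, and list the nodes breadth first as $k_1,\dots,k_n$. We call this the \emph{bisection order}.

\begin{corollary}[Best and worst order]\label{cor:order}
Let $\delta_{(1)}\le\dots\le\delta_{(N)}$ be the sorted levels, let $1\le n\le N$, and let $n'=\lceil n/2\rceil$. Then
\begin{equation}\label{eq:order}
\frac19\sum_{j\le n'}\frac{\delta_{(j)}}{j^{3/2}}\ \le\ \Lambda_n(\delta)\ \le\ \min\Bigl\{\delta_{(n)},\ 3\sum_{j\le n}\frac{\delta_{k_j}}{j^{3/2}}\Bigr\}.
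\end{equation}
If $\delta$ consists of at most $S$ monotone pieces, then also
\begin{equation}\label{eq:pieces}
\Lambda_n(\delta)\ge\frac{\delta_{(n')}}{3\sqrt{\min\{S,n\}}}.
\end{equation}
\end{corollary}

Up to constant factors in the value and in $n$, a sorted schedule has the largest possible energy, $\delta_{(n)}$. The arrangement $\delta_{k_j}=\delta_{(j)}$ has the smallest, $\sum_{j\le n}j^{-3/2}\delta_{(j)}$. Appx.~\ref{app:main} proves the results of this section.

\section{A method for every schedule}\label{sec:upper}

\subsection{Inexact gradients}

The method starts from the accelerated scheme of \citet{lan} and corrects errors after the fact. Each round stores one point that represents a group of past queries. When a finer round arrives, it evaluates one stored point again and uses the difference as a correction. This is the randomized telescoping of multilevel Monte Carlo \citep{giles,rhee}, except that the schedule dictates when a correction can be made. To control the delay, the iterate is pulled toward the place where each waiting group was formed. A pull toward a single snapshot appears in variance reduction \citep{allenzhu}. Here there are pulls on all time scales, balanced so that they telescope.

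Round the levels up to powers of two. For $s<\delta_k$, let $I(k,s)$ be the run of $\{j:\delta_j>s\}$ that contains $k$. For a probability vector $\theta$ define
\begin{equation}\label{eq:potential}
U_k=\int_0^{\delta_k}\sqrt{\theta(I(k,s))}\,ds,\qquad U=\max_kU_k,\qquad\text{so that}\quad J_\theta(\delta)=\sum_k\theta_kU_k.
\end{equation}
These potentials resemble majorizing-measure integrals \citep{talagrand}. Put
\[
I_k=I(k,\delta_k/2),\qquad \bar k=\max I_k,\qquad C_k=\{j:\bar j=k-1\}\quad(1\le k\le N+1).
\]
For $k\le N$, the set $C_k$ consists of the rounds whose next strictly finer round is $k$. The coefficients of the method are
\begin{gather*}
A_k=\theta([k])^2,\qquad a_k=A_k-A_{k-1},\qquad W_k=a_k+\sum_{j\in C_k}W_j,\qquad b_k=\sum_{j\in C_k}W_j\delta_j,\\
c_k=\frac{W_k\delta_k}{R\sqrt{\theta(I_k)}},\qquad M=4L\max_k\theta_k^2+\frac{14U}R,\qquad \rho_k=M-\sum_{j:\,j\le k\le\bar j}c_j .
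\end{gather*}

\begin{algorithm}[ht]
\caption{Accelerated method with delayed corrections. $G_k$ is the oracle of round $k$.}\label{alg}
\begin{algorithmic}[1]
\State $z_0\gets x_0$.
\For{$k=1,\dots,N$}
\State $y_k\gets(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$.
\State Draw $i\in C_k$ with probability $W_i\delta_i/b_k$.
\State Draw $p_k$: it is $y_k$ with probability $a_k/W_k$, and $p_j$ with probability $W_j/W_k$ for $j\in C_k$.
\State Query $y_k$, $p_i$ and $p_k$. Store $p_k$ and $G_k(p_k)$.
\State $g_k\gets a_kG_k(y_k)+(b_k/\delta_i)\bigl(G_k(p_i)-G_i(p_i)\bigr)$.
\State $z_k\gets\bigl(\rho_kz_{k-1}+\sum_{j\in C_{k+1}}c_jz_{j-1}-g_k\bigr)\big/\bigl(\rho_k+\sum_{j\in C_{k+1}}c_j\bigr)$.
\State $x_k\gets(A_{k-1}x_{k-1}+a_kz_k)/A_k$.
\EndFor
\State \Return $x_N$.
\end{algorithmic}
\end{algorithm}

If $b_k=0$, the draw of $i$ and the correction are omitted. If $W_k=0$, we set $c_k=0$ and $p_k=y_k$. If $A_k=0$, we set $x_k=y_k=x_0$.

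\begin{proposition}[Upper bound]\label{prop:upper}
Let $f$ be convex and $L$-smooth, let $\delta_k>0$ for all $k$, and let $G_k=\nabla f+\xi_k$. The maps $\xi_k$ may be random. Assume that they are independent of each other and of the draws of the method, and that $\E\|\xi_k(x)\|^2\le\delta_k^2$ for every $x$. For each $1\le n\le N$ there is a $\theta$, depending only on $n$ and $\delta$, such that for all $R>0$ and $x\in\R^d$,
\[
\E f(x_N)-f(x)\le\Bigl(\frac{8L}{n^2}+\frac{40\Lambda_n(\delta)}R\Bigr)\|x-x_0\|^2+46R\Lambda_n(\delta).
\]
In particular, $\Eg(\delta)\le8LR^2/n^2+86R\Lambda_n(\delta)$ whenever $B\ge3$.
\end{proposition}

The last bound extends to zero levels by adding $a>0$ to every level and letting $a\to0$.

\begin{remark}[Strong convexity]
Suppose $f$ is $\mu$-strongly convex and $\E f(x_0)-f^*\le2\epsilon$. Take $R^2=4\epsilon/\mu$ in Prop.~\ref{prop:upper}. Then any block of rounds with $\Lambda_n\le\sqrt{\mu\epsilon}/344$ for some $n\ge8\sqrt{L/\mu}$ reduces the expected error to $\epsilon$. The method can therefore be restarted.
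\end{remark}

\subsection{Inexact values}

We smooth $f$ over a ball of radius $R/n$ \citep{flaxman} and take central differences along random orthonormal bases, as in \citet{loginov}.

\begin{corollary}\label{cor:value}
If $d\ge2$, $1\le n\le N$ and $B\ge6dn^2$, then $\Ev(\delta)\le131LR^2/n^2+86\,n\sqrt d\,\Lambda_n(\delta)$.
\end{corollary}

Appx.~\ref{app:upper} proves both statements.

\section{A lower bound for every schedule}\label{sec:lower}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $n,B\ge1$, $\ell=\ln(8NB)$ and $d\ge C_0n^3\ell$. Then
\[
\Eg(\delta)\ge\frac14\min\Bigl\{\frac{LR^2}{280n^2},\ \frac{R\Lambda_n(\delta)}7\Bigr\},
\qquad
\Ev(\delta)\ge\frac14\min\Bigl\{\frac{LR^2}{280n^2},\ \frac{n\sqrt{d/\ell}\,\Lambda_n(\delta)}{43}\Bigr\}.
\]
The first bound holds even if $\xi_k$ depends on $k$ only through $\delta_k$.
\end{proposition}

The hard function is a chain of affine pieces \citep{nemirovski}, smoothed as in \citet{guzman} and randomly rotated as in \citet{woodworth}. In the classical chain each piece has its own direction, and each round reveals one direction. Here a piece also has components along \emph{later} directions. A component of size $s$ is spread over the directions that will be revealed before the next round of level at most $s$ ends. Until then the oracle can hide it.

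For values we must also rule out long finite differences. We do this with a wall function in the spirit of \citet{risteski} and \citet{bubeck}. It is joined to the chain by a smooth maximum, a masking device also used by \citet{rajaraman}. Appx.~\ref{app:lower} gives the proof.

\textbf{Take-away message.} With adversarial gradient errors, three queries per round are as good as polynomially many. The error depends on how the accurate rounds interrupt the inaccurate ones.

\section{Wall-clock complexity with limited switching}\label{sec:switch}

Let a round at level $\delta_k$ take time $\delta_k^{-\gamma}$, with $\gamma>0$. For $1\le S\le\infty$, let $T^*(\varepsilon,S)$ be the infimum of $\sum_k\delta_k^{-\gamma}$ over schedules that have at most $S$ constant pieces and minimax error at most $\varepsilon$. For gradients we fix $B\ge3$, allow any length, and require the error bound in every dimension. Put $n_\varepsilon=\sqrt{LR^2/\varepsilon}$.

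\begin{theorem}[Price of switching]\label{thm:switch}
Let $n_\varepsilon\ge34$. For the gradient oracle, with $\eta=\varepsilon/R$,
\begin{equation}\label{eq:switch}
T^*(\varepsilon,S)\asymp\eta^{-\gamma}\Bigl(\frac{n_\varepsilon}{S^{\gamma/2}}+\Phi_\gamma\Bigr),
\qquad
\Phi_\gamma=\begin{cases}n_\varepsilon^{1-\gamma/2},&\gamma<2,\\ \ln^3n_\varepsilon,&\gamma=2,\\ 1,&\gamma>2.\end{cases}
\end{equation}
For the value oracle, take $B=d^2$, $N\le d^2$ and $d\ge Cn_\varepsilon^3\ln(2d)$ with a large absolute constant $C$. Then \eqref{eq:switch} holds with $\eta=\varepsilon/(n_\varepsilon\sqrt d)$, up to a factor $(\ln d)^{\gamma/2}$ in the lower bound. Both lower bounds remain valid if the pieces are only required to be monotone.
\end{theorem}

\textbf{End-to-end recipe.} Take $N=\lceil17n_\varepsilon\rceil$ and $q=\lceil\min\{S,N\}/2\rceil$. List the rounds in bisection order $k_1,\dots,k_N$. With a small absolute constant $c$, set
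\begin{equation}\label{eq:recipe}
\delta_{k_j}=\frac{c\eta}{Q}\,j^{\frac3{2+2\gamma}}\quad(j<q),
\qquad
\delta_{k_j}=c\eta\sqrt q\quad(j\ge q),
\qquad
Q=\sum_{j<q}j^{-\frac{3\gamma}{2+2\gamma}},
\end{equation}
and run Alg.~\ref{alg}. The first formula is the allocation rule of \citet[Prop.~1]{source} for the coefficients $j^{-3/2}$.

\textbf{Switching overhead.} Let $T_1=T^*(\varepsilon,1)$ be the cost of the best uniform schedule for gradients. Suppose each constant piece needs a setup time $c_{\mathrm{sw}}\le T_1$. Minimizing $T^*(\varepsilon,S)+c_{\mathrm{sw}}S$ over $S$ shows that the optimal total time is of order
\[
T^*(\varepsilon,\infty)+T_1^{\frac2{2+\gamma}}\,c_{\mathrm{sw}}^{\frac\gamma{2+\gamma}} .
\]

\textbf{Do random levels help?} For $S=\infty$ and $\gamma\ne2$, the cost \eqref{eq:switch} equals the best expected cost of \citet{paing}. A schedule fixed in advance therefore matches their rates. At $\gamma=2$ their random levels cost $\eta^{-2}\ln^2n_\varepsilon$, so fixing the schedule provably loses a logarithm. Choosing the levels during the run does not avoid the switching term.

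\begin{corollary}[Adaptive levels]\label{cor:adaptive}
Let $1\le S\le\lfloor n_\varepsilon/34\rfloor/8$. Consider a gradient method that chooses its levels adaptively and at random. Suppose that on every run it uses at most $\bar N$ rounds, at most $S$ monotone pieces and time at most $T$. If its expected error is at most $\varepsilon$ in every dimension and for every error map $\xi(x,\delta)$ of norm at most $\delta$, then $T\gtrsim(R/\varepsilon)^\gamma n_\varepsilon S^{-\gamma/2}$.
\end{corollary}

Appx.~\ref{app:switch} proves the results of this section.

\textbf{Take-away message.} On smooth convex problems, no coarse-to-fine gradient schedule beats the best uniform one by more than a constant, whatever the method. A polynomial gain requires polynomially many returns to a coarse level.

\section{Discussion and limitations}\label{sec:discussion}

\textbf{Discussion.} Thm.~\ref{thm:main} does not involve the cost function. It reduces the design of a schedule under any cost model to a constraint on $\Lambda_n$. When switching is free, \eqref{eq:order} reduces it further to a separable problem with the coefficients $j^{-3/2}$.

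\textbf{Limitations.} (i) The lower bounds need the dimension to be at least of order $n^3\ell$. (ii) For values we count parallel rounds with large batches rather than single evaluations, and a factor $\sqrt\ell$ separates the bounds. (iii) The lower bound for values lets the error map change between rounds of the same level. (iv) The method needs the schedule in advance and three gradient queries per round. (v) The constants are large, and we report no experiments.

\textbf{Future work.} For strongly convex functions we have only the upper bound given by restarts, and a matching formula for every schedule is open. It is also open whether one gradient query per round suffices.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{allenzhu} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem[Ardestani-Jaafari et~al.(2026)]{ardestani} A. Ardestani-Jaafari, W. Hare, Z. Huang. Cost-aware iteration allocation for sequential multi-fidelity first-order optimization. arXiv:2610.14295.
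\bibitem[Ball(1997)]{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem[Bubeck et~al.(2019)]{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[d'Aspremont(2008)]{daspremont} A. d'Aspremont. Smooth optimization with approximate gradient. \emph{SIAM J. Optim.}, 19, 2008.
\bibitem[Flaxman et~al.(2005)]{flaxman} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Giles(2008)]{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem[Gupta and Li(2026)]{gupta} S. Gupta, T. Li. When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139.
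\bibitem[Guzm\'an and Nemirovski(2015)]{guzman} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem[Hu et~al.(2024)]{hu} Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.
\bibitem[Lan(2012)]{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
\bibitem[Liu and Davanloo Tajbakhsh(2024)]{liu} Y. Liu, S. Davanloo Tajbakhsh. Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound. arXiv:2408.00720.
\bibitem[Loginov et~al.(2026)]{loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
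\bibitem[Lov\'asz(1983)]{lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem[Nemirovski(1994)]{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[Paing and Jacot(2026)]{paing} A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
\bibitem[Pasechnyuk-Vilensky et~al.(2026)]{pasechnyuk} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v{c}, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
\bibitem[Rajaraman and Han(2026)]{rajaraman} N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
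\bibitem[Risteski and Li(2016)]{risteski} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\bibitem[Suvorikova et~al.(2026)]{source} A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, A. Gasnikov. Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. arXiv:2605.31346.
\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Majorizing measures: the generic chaining. \emph{Ann. Probab.}, 24, 1996.
\bibitem[Van Dessel and Glineur(2023)]{vandessel} G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proofs from Sec.~\ref{sec:main}}\label{app:main}

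\begin{proof}[Proof of Thm.~\ref{thm:main}]
The upper bounds are Prop.~\ref{prop:upper} and Cor.~\ref{cor:value}. For $n=0$, return the origin.

For the lower bounds, let $\Gamma_n$ be $R\Lambda_n$ for gradients and $n\sqrt{d/\ell}\,\Lambda_n$ for values. Let $n$ be the least positive integer with $\Gamma_n\ge LR^2/(n+1)^2$; it is at most $N+1$. By Prop.~\ref{prop:lower} the minimax error is $\gtrsim LR^2/n^2$. The index $n-1$ shows that the minimum in the lower bound is at most $2LR^2/n^2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tree}]
This is the greedy argument for supermodular functions \citep{lovasz}. Fix a tree and a set $X$, and insert the elements of $X$ in order of decreasing depth. The rounds adjacent to $D_k$ are ancestors of $k$, so they are absent when $k$ is inserted. Hence $k$ joins two possibly empty runs, of weights $a\le\theta(D_k^-)$ and $b\le\theta(D_k^+)$. This raises $\psi_\theta$ by $(a+\theta_k+b)^{3/2}-a^{3/2}-b^{3/2}$, which is nondecreasing in $a$ and $b$. Therefore $\psi_\theta(X)\le\sum_{k\in X}\alpha_k$, with equality if $X$ is closed under taking descendants.

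Take $X=\{k:\delta_k>s\}$ and integrate over $s$. Equality holds for the tree that splits each interval at a smallest level.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:order}]
Uniform weights on the $n$ finest rounds give $\Lambda_n\le\delta_{(n)}$. Next take uniform weights on $[n]$ and the bisection tree; later rounds do not affect $J_\theta$. If $k_j$ has depth $i$, then $j<2^{i+1}$ and $\theta(D_{k_j})\le2^{-i}$. So $\alpha_{k_j}\le(2/j)^{3/2}\le3j^{-3/2}$.

For the lower bounds, let $\max_k\theta_k\le1/n$, $j\le n'$ and $\delta_{(j-1)}\le s<\delta_{(j)}$, where $\delta_{(0)}=0$. The set $\{k:\delta_k>s\}$ omits $j-1\le n/2$ rounds. It therefore has weight at least $1/2$ and at most $\min\{j,S\}$ runs. By Jensen's inequality,
\[
J_\theta(\delta)\ge2^{-3/2}\sum_{j\le n'}\frac{\delta_{(j)}-\delta_{(j-1)}}{\sqrt{\min\{j,S\}}}.
\]
This gives \eqref{eq:pieces}. Since $j^{-1/2}\ge\frac13\sum_{i=j}^{n'}i^{-3/2}$, exchanging the sums gives the left side of \eqref{eq:order}.
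\end{proof}

\section{Proofs from Sec.~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
Write $\Lambda$ for the energy $\Lambda_n$ of the original schedule. From now on $\delta$ is the rounded schedule, whose energy is at most $2\Lambda$.

\textbf{Step 1: the weights.} Take a minimizer in Def.~\ref{def:energy}. By \eqref{eq:potential} and Markov's inequality, the rounds with $U_k\le4\Lambda$ carry at least half of its weight. Let $\theta$ be its normalized restriction to these rounds. Weights at most double, so $\theta_k\le2/n$, and the new potentials satisfy $U_k\le4\sqrt2\Lambda$ on the support of $\theta$.

Now let $t$ be any round with $U_t>0$. The intervals $I(t,s)$ are nested. Choose a support point $k$ in the smallest one of positive weight. Then $I(t,s)=I(k,s)$ whenever $\theta(I(t,s))>0$, so $U_t\le U_k$. Hence $0<U\le4\sqrt2\Lambda$.

\textbf{Step 2: the coefficients.} We have $a_k\le2\theta_k\sqrt{A_k}\le2\theta_k$. Regard the elements of $C_k$ as the children of $k\le N$. A child $j$ satisfies $\delta_k\le\delta_j/2$ and $I_j\subset I_k$. So $W_k$ is the sum of $a_i$ over a subtree contained in $I_k$, and distinct rounds of the same level have disjoint subtrees. For every power of two $\sigma$ and every run $I$ of $\{k:\delta_k\ge\sigma\}$, it follows that
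\[
\sum_{k\in I:\ \delta_k=\sigma}W_k\le2\theta(I).
\]
Also $\{k:\delta_k>s\}=\{k:\delta_k\ge\sigma\}$ for $s\in[\sigma/2,\sigma)$. Sum over $\sigma$, and note that $j\le t\le\bar j$ implies $t\in I_j$. For every $t\in[N]$ we get
\begin{equation}\label{eq:cut}
\sum_{j:\,j\le t\le\bar j}\frac{W_j\delta_j}{\sqrt{\theta(I_j)}}\le4U_t\le4U,
\qquad
\sum_{j=1}^NW_j\delta_j\sqrt{\theta(I_j)}\le4J_\theta(\delta)\le4U.
\end{equation}
Terms with $W_j=0$ are omitted here and below. The first bound gives $\rho_k\ge4L\theta_k^2+10U/R$. Apply Cauchy--Schwarz to $b_k$, use the first bound with $t=k-1$, and then use the second. This gives
\begin{equation}\label{eq:bsum}
\sum_{k=1}^N(a_k\delta_k)^2\le\sum_{k=1}^N(W_k\delta_k)^2\le\sum_{k=1}^{N+1}b_k^2\le16U^2,
\end{equation}
where the middle inequality holds because the sets $C_k$ partition $[N]$.

\textbf{Step 3: a pathwise inequality.} Since $x_k-y_k=(a_k/A_k)(z_k-z_{k-1})$, smoothness and convexity at $y_k$ give
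\[
A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kf(x)+a_k\ip{\nabla f(y_k)}{z_k-x}+2L\theta_k^2\|z_k-z_{k-1}\|^2.
\]
The update of $z_k$ says that $g_k=\rho_k(z_{k-1}-z_k)+\sum_{j:\,\bar j=k}c_j(z_{j-1}-z_k)$. With $E_k=\frac12\|z_k-x\|^2$, we have $\ip{z_i-z_k}{z_k-x}=E_i-E_k-\frac12\|z_i-z_k\|^2$. Write $E_{j-1}-E_{\bar j}=\sum_{t=j}^{\bar j}(E_{t-1}-E_t)$. By the definition of $\rho_t$, each difference $E_{t-1}-E_t$ then has total coefficient $M$ in $\sum_k\ip{g_k}{z_k-x}$.

Put $\omega_k=g_k-a_k\nabla f(y_k)$. Summing over $k$ and using $A_N=1$, we obtain
\begin{equation}\label{eq:path}
f(x_N)-f(x)\le M(E_0-E_N)-\sum_k\ip{\omega_k}{z_k-x}-\frac{5U}R\sum_k\|z_k-z_{k-1}\|^2-\sum_k\frac{c_k}2\|z_{\bar k}-z_{k-1}\|^2.
\end{equation}

\textbf{Step 4: the errors.} Let $r_k=\xi_k(p_k)$. The points of round $k$ are independent of $\xi_k$, so $\E\|r_k\|^2\le\delta_k^2$. With $i$ the index drawn in round $k$,
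\[
\omega_k=a_k\xi_k(y_k)+\frac{b_k}{\delta_i}\bigl(\xi_k(p_i)-r_i\bigr).
\]
The index $i$ is independent of the past and $\delta_k\le\delta_i/2$. Hence $(\E\|\omega_k\|^2)^{1/2}\le a_k\delta_k+\frac32b_k$, and \eqref{eq:bsum} gives $\sum_k\E\|\omega_k\|^2\le100U^2$. By induction all iterates have finite second moments.

Let $\E_k$ be the expectation given the rounds before $k$. Averaging over the two draws of round $k$ gives
\[
\E_k\omega_k=\E_k\Bigl[a_k\xi_k(y_k)+\sum_{j\in C_k}W_j\xi_k(p_j)\Bigr]-\sum_{j\in C_k}W_jr_j=\E_k[W_kr_k]-\sum_{j\in C_k}W_jr_j.
\]
The point $z_{k-1}$ is known before round $k$, and it equals $z_{\bar j}$ for $j\in C_k$. Therefore
\[
-\E\sum_k\ip{\omega_k}{z_k-x}
=\E\Bigl[\sum_k\ip{\omega_k}{z_{k-1}-z_k}+\sum_kW_k\ip{r_k}{z_{\bar k}-z_{k-1}}-\sum_{k\in C_{N+1}}W_k\ip{r_k}{z_N-x}\Bigr].
\]
Apply Young's inequality to these three sums against the matching negative terms of \eqref{eq:path}, the last of which is $-ME_N$. What remains is at most
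\[
\frac R{20U}\sum_k\E\|\omega_k\|^2+\sum_k\frac{W_k^2\delta_k^2}{2c_k}+\frac{b_{N+1}^2}{2M}\le5RU+2RU+RU,
\]
by \eqref{eq:cut} and \eqref{eq:bsum}. Thus $\E f(x_N)-f(x)\le\frac M2\|x-x_0\|^2+8RU$. Step~1 completes the proof.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:value}]
Let $h=R/n$, and let $f_h(x)$ be the average of $f$ over the ball of radius $h$ about $x$. It is convex and $L$-smooth, and $f\le f_h\le f+Lh^2/2$. For a uniformly random orthonormal basis $\zeta_1,\dots,\zeta_d$ and oracle values $\hat f$, consider
\[
\frac1{2h}\sum_{i=1}^d\bigl(\hat f(x+h\zeta_i)-\hat f(x-h\zeta_i)\bigr)\zeta_i .
\]
The oracle errors contribute a vector of norm at most $\sqrt d\,\delta_k/h$. By the divergence theorem, the remaining part has mean $\nabla f_h(x)$. It equals $\nabla f(x)+\frac1{2h}\sum_ir(\zeta_i)\zeta_i$, where
\[
r(\zeta)=f(x+h\zeta)-f(x-h\zeta)-2h\ip{\nabla f(x)}\zeta .
\]
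The function $r$ is odd, and $\|\nabla r\|\le2Lh^2$ on the unit sphere. The Poincar\'e inequality on the sphere gives $\E r^2\le4L^2h^4/(d-1)$. So that part has variance at most $2L^2h^2$.

In each round, average over $n^2$ fresh bases, using the same bases for all three points. This takes $6dn^2$ values. It gives an oracle for $\nabla f_h$ with root mean square error at most $n\sqrt d\,\delta_k/R+\sqrt2LR/n^2$. Apply Prop.~\ref{prop:upper} to $f_h$, with $x_0=0$ and $x$ a minimizer of $f$ of norm at most $R$. The coefficient of $LR^2/n^2$ is $8+86\sqrt2+\frac12<131$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The bound for $n=N+1$ implies those for larger $n$, so assume $n\le N+1$. Put $K=2n$ and $\tau=\sqrt{8\ell/d}$. The assumption on $d$ gives
\begin{equation}\label{eq:tau}
\tau\le\frac1{700K^{3/2}} .
\end{equation}
Let $P_{\le m}$ and $P_{>m}$ be the coordinate projections of $\R^K$.

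\subsection{A chain adapted to the schedule}

The integer $m_t$ below is the number of directions revealed after round $t$.

\begin{lemma}\label{lem:chain}
Suppose $\Lambda_n(\delta)\ge3$. There are integers $0=m_0\le m_1\le\dots\le m_N<K$ and vectors $w_1,\dots,w_K\in[0,\infty)^K$ such that $w_j$ is supported on $\{j,\dots,K\}$, $\|w_j\|_1=\sqrt K$, and
\begin{equation}\label{eq:hide}
\|P_{>m_t}w_j\|\le\delta_t\qquad\text{whenever }j\le m_{t-1}+1 .
\end{equation}
\end{lemma}

\begin{proof}
For a probability vector $\nu$ on $[N]$, put
\[
U_k^+(\nu)=\int_0^{\delta_k}\sqrt{\nu(I(k,s)\cap[k,N])}\,ds .
\]
We first find $\nu$ for which $X=\{k:U_k^+(\nu)<2\}$ has fewer than $n$ elements. This is trivial if $n>N$, so let $n\le N$. For any probability vector $\theta$ and any interval $I$,
\[
\sum_{k\in I}\theta_k\sqrt{\theta(I\cap[k,N])}\ge\int_0^{\theta(I)}\sqrt y\,dy=\tfrac23\theta(I)^{3/2}.
\]
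Thus $\sum_k\theta_kU_k^+(\theta)\ge\frac23J_\theta(\delta)\ge2$ whenever $\max_k\theta_k\le1/n$. The function $\sum_k\theta_kU_k^+(\nu)$ is continuous, linear in $\theta$ and concave in $\nu$. By the minimax theorem, a single $\nu$ makes it at least $2$ for all such $\theta$. Taking $\theta$ uniform on sets of size $n$ shows that $|X|<n$.

Define $m_t=\lfloor n\nu([t])\rfloor+|X\cap[t]|$ for $t\le N$, so that $m_N<K$. Set $m_{N+1}=K$. Fix $j\in[K]$, and let $Z=\{t\in[N]:m_{t-1}=m_t=j-1\}$. This is an interval. If it is empty, then $m_{t-1}\ge j-1$ implies $m_t\ge j$, and $w_j=\sqrt Ke_j$ satisfies \eqref{eq:hide}.

Otherwise choose $k\in Z$ with the smallest level. Since $m_k=m_{k-1}$, we have $k\notin X$. For $s<\delta_k$ the run $I(k,s)$ contains $Z$. Let $t_s=\max I(k,s)+1$. Then $t_s>\max Z$, so $m_{t_s}\ge j$. The number $q_s=m_{t_s}-m_{k-1}$ of indices in $\{j,\dots,m_{t_s}\}$ therefore satisfies
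\[
q_s\ge\max\bigl\{1,\lfloor n\nu(I(k,s)\cap[k,N])\rfloor\bigr\}\ge\tfrac n2\,\nu(I(k,s)\cap[k,N]).
\]
Consider the integral of unit vectors
\[
w=\int_0^{\delta_k}\frac{e_j+\dots+e_{m_{t_s}}}{\sqrt{q_s}}\,ds .
\]
It has $\|w\|_1=\int_0^{\delta_k}\sqrt{q_s}\,ds\ge\sqrt{n/2}\,U_k^+(\nu)\ge\sqrt K$. Let $w_j$ be $w$ scaled down to have $\ell_1$ norm $\sqrt K$.

To check \eqref{eq:hide}, let $m_{t-1}\ge j-1$. Then $t\ge\min Z$, since otherwise monotonicity would put $t$ in $Z$. If $\delta_t\le s<\delta_k$, then $t\notin I(k,s)$, and so $t\ge t_s$. For these $s$, the projection $P_{>m_t}$ kills the integrand. The values $s<\delta_t$ contribute norm at most $\delta_t$.
\end{proof}

\subsection{The hard function}

Fix $w_1,\dots,w_K$ as in Lemma~\ref{lem:chain}. On $\R^K$ define
\[
\phi(u)=\max\Bigl\{-1,\ \max_j\Bigl(\ip{w_j}u-\frac j{4K}\Bigr),\ \max_{j,\pm}\bigl(\pm2\sqrt K\,u_j-3\bigr)\Bigr\},
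\qquad
H(u)=\min_{u'}\bigl\{\phi(u')+32K^2\|u-u'\|^2\bigr\}.
\]
We call the two families of affine functions \emph{chain pieces} and \emph{box pieces}. All slopes have norm at most $2\sqrt K$. The Moreau envelope $H$ is therefore convex, $2\sqrt K$-Lipschitz and $64K^2$-smooth, and $\max\{-1,\phi-\frac1{32K}\}\le H\le\phi$. Its gradient is a subgradient of $\phi$ at the minimizing $u'$. Each piece changes by at most $\frac1{16K}$ between $u$ and $u'$. Hence
\begin{equation}\label{eq:active}
\nabla H(u)\text{ is a convex combination of slopes of pieces whose value at $u$ is at least }\phi(u)-\tfrac1{8K}.
\end{equation}

Let $V$ be a $d\times K$ matrix with orthonormal columns $v_1,\dots,v_K$. For $0\le m\le K$ define the wall
\[
\Omega_m(x)=\max\Bigl\{\ip px-\frac{\|p\|^2}{2K}:\ \|p\|\le1,\ |\ip p{v_j}|\le\tau\text{ for }j\le m\Bigr\}.
\]
It is convex, $1$-Lipschitz and $K$-smooth, and its gradient is the unique maximizer. Finally set
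\[
\Psi(u,y)=\max_{0\le\lambda\le1}\bigl\{\lambda H(u)+(1-\lambda)(Ky-3)+\lambda(1-\lambda)\bigr\},
\qquad
F(x)=\Psi\bigl(V^\top x,\Omega_K(x)\bigr).
\]
Both functions are convex, being maxima of convex functions. The optimal $\lambda$ is $(H(u)-Ky+4)/2$ clipped to $[0,1]$, and $\nabla\Psi=(\lambda\nabla H,(1-\lambda)K)$. So $\Psi$ and $F$ are smooth with constant $64K^2+\frac12(2\sqrt K+K)^2\le70K^2$.

We have $F\ge-1$ everywhere. At the unit vector $x^*=-K^{-1/2}\sum_jv_j$ we have $H(V^\top x^*)=-1$ and $K\Omega_K(x^*)\le\tau K^{3/2}\le1$. Hence $\lambda=1$ there, and $F(x^*)=-1$.

Let $x_m^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_m$. Define the \emph{progress} $m(x)$ as the largest $j$ with $|\ip{v_j}x|>\tau\|x_{j-1}^\perp\|$, or $0$ if there is none. The following surrogates for $F$ and $\nabla F$ depend on $V$ only through $v_1,\dots,v_r$:
\[
\hat F_r(x)=\Psi(\tilde u,y),\qquad
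\hat G_r(x)=VP_{\le r}\nabla_u\Psi(\tilde u,y)+\partial_y\Psi(\tilde u,y)\nabla\Omega_r(x),
\]
where $\tilde u=P_{\le r}V^\top x$ and $y=\Omega_r(x)$.

\begin{lemma}\label{lem:mask}
Let $m(x)\le m\le r\le K$. Suppose that for all $j\le\min\{m+1,K\}$,
\[
\|P_{>r}w_j\|\le\sigma\qquad\text{and}\qquad|\ip{P_{>r}w_j}{V^\top x}|\le\beta\|x_m^\perp\| .
\]
Then $|F(x)-\hat F_r(x)|\le10\beta/K$. The first hypothesis alone gives $\|\nabla F(x)-\hat G_r(x)\|\le\sigma+2\sqrt\sigma$. Moreover, $F(x)\ge-1/2$ if $m<K$.
\end{lemma}

\begin{proof}
If $m=K$ the surrogates are exact, so let $m<K$. Write $u=V^\top x$ and $z=x_m^\perp$. Then $|u_j|\le\tau\|z\|$ for $j>m$. The maximizer defining $\Omega_m(x)$ lies in the span of $v_1,\dots,v_m,z$ and has norm at most $1$. It therefore also satisfies the constraints with $j>m$. So $\Omega_m$, $\Omega_r$ and $\Omega_K$ have the same value $y$ and the same gradient at $x$. Also $Ky\ge K\|z\|-\frac12$.

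Let $u'$ lie on the segment from $\tilde u$ to $u$. It too satisfies $|u'_j|\le\tau\|z\|$ for $j>m$.

\emph{Case 1: $K\|z\|\le10$.} For $j>m$, \eqref{eq:tau} gives $|\ip{w_j}{u'}|\le10\tau/\sqrt K<\frac1{16K}$. So each chain piece $j\ge m+2$ is more than $\frac1{8K}$ below chain piece $m+1$. The box pieces with $j>m$ are below $-2$. By \eqref{eq:active}, $\nabla_u\Psi(u',y)$ is a convex combination of $w_1,\dots,w_{m+1}$ and of vectors supported on $[m]$, including $0$. Chain piece $m+1$ also shows that $F(x)\ge H(u)\ge-\frac14-\frac1{16K}-\frac1{32K}\ge-\frac12$.

\emph{Case 2: $K\|z\|>10$.} Here $F(x)\ge Ky-3>0$. If $\lambda>0$ at $(u',y)$, then
\[
\phi(u')\ge H(u')>Ky-4\ge K\|z\|-4.5>5.5 .
\]
Every chain piece is at most $\sqrt K\|u'\|_\infty\le(\phi(u')+3)/2<\phi(u')-1$. The box pieces with $j>m$ are at most $K\|z\|/2-3<\phi(u')-1$. So $\nabla_u\Psi(u',y)$ is supported on $[m]$. This also holds if $\lambda=0$.

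In both cases, along the whole segment,
\[
|\ip{\nabla_u\Psi(u',y)}{u-\tilde u}|\le\frac{10\beta}K,\qquad\|P_{>r}\nabla_u\Psi(u',y)\|\le\sigma .
\]
Integrating the first inequality gives the bound on values. By cocoercivity of $\nabla\Psi$,
\[
\|\nabla\Psi(u,y)-\nabla\Psi(\tilde u,y)\|^2\le70K^2\cdot\frac{20\beta}K=1400K\beta .
\]
The map $(a,b)\mapsto Va+b\nabla\Omega_K(x)$ has norm at most $\sqrt2$. Hence $\|\nabla F(x)-\hat G_r(x)\|\le\sigma+\sqrt{2800K\beta}$. By Cauchy--Schwarz the second hypothesis always holds with $\beta=\sigma\tau\sqrt K$, and then \eqref{eq:tau} gives $2800K\beta\le4\sigma$.
\end{proof}

\subsection{The oracles}

\textbf{Step 1: gradients.} Suppose $\Lambda_n(\delta)\ge7$, and put $\delta'_t=\frac12\max\{\delta_t-1,0\}$. Since $\delta_t\le2\delta'_t+1$, we have $\Lambda_n(\delta')\ge3$. Build $F$ from Lemma~\ref{lem:chain} applied to $\delta'$.

At a point $x$ and level $\delta_t$ the oracle returns $\hat G_r(x)$. Here $r\ge m(x)$ is the least index with $\|P_{>r}w_j\|\le\delta'_t$ for all $j\le\min\{m(x)+1,K\}$. By Lemma~\ref{lem:mask} the error is zero if $\delta'_t=0$. Otherwise it is at most $\delta'_t+2\sqrt{\delta'_t}\le2\delta'_t+1=\delta_t$. The oracle depends on the round only through its level. If $m(x)\le m_{t-1}$, then \eqref{eq:hide} gives $r\le m_t$.

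\textbf{Step 2: values.} Suppose $\Lambda_n(\delta)\ge15\tau/n$, and put $\delta'_t=K\delta_t/(10\tau)$. Again $\Lambda_n(\delta')\ge3$, and we build $F$ from $\delta'$. In round $t$ the oracle returns $\hat F_{m_t}(x)$ if this is within $\delta_t$ of $F(x)$, and $F(x)$ otherwise.

\textbf{Step 3: no method gets ahead.} In either model, call a query $x$ of round $t$ \emph{good} if
\[
m(x)\le m_{t-1}\qquad\text{and}\qquad|\ip{P_{>m_t}w_j}{V^\top x}|\le\tau\delta'_t\|x^\perp_{m_{t-1}}\|\quad\text{for all }j\le m_{t-1}+1 .
\]
Call the output good if $m(\hat x)\le m_N$. By Lemma~\ref{lem:mask}, the value oracle answers a good query with $\hat F_{m_t}(x)$.

Draw $V$ uniformly, independently of the method's random seed. Consider an idealized run. In round $t$ it answers every value query with $\hat F_{m_t}$, and it answers every gradient query as in Step~1 with the progress computed only over $j\le m_{t-1}$. Its queries in round $t$ are functions of the seed and $v_1,\dots,v_{m_{t-1}}$. Its output is a function of the seed and $v_1,\dots,v_{m_N}$. If all its queries are good, it coincides with the real run, by induction on $t$.

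Given the seed and $v_1,\dots,v_m$, and for a fixed unit vector $c$ supported beyond $m$, the vector $Vc$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_m$. A uniform unit vector in $\R^{d'}$ has a given coordinate larger than $\tau$ in absolute value with probability at most $2e^{-d'\tau^2/2}$ \citep[Lemma~2.2]{ball}. Here $d'\ge d-K\ge d/2$.

For the conditions on progress, apply this with $m=j-1$ and $c=e_j$, for each unrevealed $j$. For the other conditions, apply it with $m=m_{t-1}$ and $c$ proportional to $P_{>m_t}w_j$, and use \eqref{eq:hide}. Each condition fails in the idealized run with probability at most $2e^{-2\ell}=2/(8NB)^2$. There are at most $2K(NB+1)\le16N^2B$ conditions, so all of them hold with probability at least $1/2$.

On that event $m(\hat x)\le m_N<K$, and Lemma~\ref{lem:mask} gives $F(\hat x)-\min F\ge1/2$. Hence for some fixed $V$ the expected error of the method is at least $1/4$.

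\textbf{Step 4: scaling.} Take $f(x)=D\,F(x/R)$ with $D>0$. It has a minimizer of norm $R$, and it is $L$-smooth if $D\le LR^2/(280n^2)$. Gradient errors scale by $D/R$, so Step~1 applies if $D\le R\Lambda_n(\delta)/7$. Value errors scale by $D$, so Step~2 applies if $D\le n\Lambda_n(\delta)/(15\tau)$. The expected error is at least $D/4$. Since $15\tau\le43\sqrt{\ell/d}$, the proposition follows. \qed

\section{Proofs from Sec.~\ref{sec:switch}}\label{app:switch}

\begin{proof}[Proof of Thm.~\ref{thm:switch}]
\emph{Upper bound.} The schedule \eqref{eq:recipe} is constant outside $q-1$ rounds, so it has at most $2q-1\le S$ pieces. By \eqref{eq:order} and $\sum_{j\ge q}j^{-3/2}\le3q^{-1/2}$, it has $\Lambda_N\le12c\eta$. For small $c$, Prop.~\ref{prop:upper} or Cor.~\ref{cor:value} with $n=N$ gives error at most $\varepsilon$. The cost is at most $(c\eta)^{-\gamma}(Nq^{-\gamma/2}+Q^{1+\gamma})$. We have $Q^{1+\gamma}\lesssim\Phi_\gamma$ and $Nq^{-\gamma/2}\lesssim n_\varepsilon S^{-\gamma/2}+\Phi_\gamma$.

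\emph{Lower bound.} Take $n=\lfloor n_\varepsilon/34\rfloor$, so that $LR^2/(1120n^2)>\varepsilon$. If $\Eg(\delta)\le\varepsilon$ in every dimension, Prop.~\ref{prop:lower} gives $\Lambda_n(\delta)\le28\eta$. In particular $N\ge n$. By \eqref{eq:pieces}, the $n'$ finest levels are at most $84\eta\sqrt S$. They alone cost $\gtrsim\eta^{-\gamma}n_\varepsilon S^{-\gamma/2}$. Next, H\"older's inequality and \eqref{eq:order} give
\[
\Bigl(\sum_{j\le n'}j^{-\frac{3\gamma}{2+2\gamma}}\Bigr)^{1+\gamma}
\le\Bigl(\sum_{j\le n'}j^{-3/2}\delta_{(j)}\Bigr)^\gamma\sum_{j\le n'}\delta_{(j)}^{-\gamma}
\le(252\eta)^\gamma\sum_k\delta_k^{-\gamma}.
\]
The left side is of order $\Phi_\gamma$.

For values we have $\ell\lesssim\ln d$, and Prop.~\ref{prop:lower} gives $\Lambda_n(\delta)\lesssim\eta\sqrt{\ln d}$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:adaptive}]
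Let $n=\lfloor n_\varepsilon/34\rfloor$, $\eta=\varepsilon/R$ and $s=113\eta\sqrt S$. Suppose that $T\le ns^{-\gamma}/8$. Call a request \emph{fine} if its level is below $s$, and \emph{coarse} otherwise. Every run of the method has at most $n/8$ fine requests, and its coarse requests form at most $S$ stretches.

Consider the fixed schedule made of $2S$ blocks. Each block has $\bar N$ rounds at level $s$, followed by $\lceil n/(8S)\rceil$ exact rounds. Serve each coarse request in the next round at level $s$, and each fine request in the next exact round. After the first block, a new block is entered only when a coarse stretch begins or a fine request finds the exact rounds used up. These events occur at most $S$ and $S-1$ times, so the blocks suffice.

This schedule has at most $n/4+2S\le n/2$ exact rounds, and its other rounds form $2S$ runs. By Jensen's inequality its energy satisfies $\Lambda_n\ge2^{-3/2}s/\sqrt{2S}>28\eta$. Prop.~\ref{prop:lower} then gives an instance with expected error above $\varepsilon$. Its oracle depends only on the point and the level, so the simulated answers come from an admissible map $\xi(x,\delta)$. This contradicts the assumption on the method, and therefore $T>ns^{-\gamma}/8$.
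\end{proof}

\end{document}
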